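\documentclass[a4paper,12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}\,}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Vocabulary of the Shortest Grammar:\\
An Exact Law for Nonlattice Markov Texts\\
and an Upper Bound from Hilberg's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{D06} proposed to identify the words of a text with the
nonterminals of its shortest context-free grammar, and to explain their
number by Hilberg's law of long memory. We determine this number for
classical sources. For an irreducible, aperiodic, nonlattice Markov
chain with entropy rate $h>0$, the shortest grammar of $n$ letters
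almost surely has $(1+o(1))\,hn/(2\ln^2 n)$ rules. Thus the numbers of
word types and tokens obey the parameter-free law $V\sim N/(2\ln N)$.
For irreducible aperiodic hidden Markov sources with $h>0$ the same
constant holds in logarithmic mean, and the averaging cannot be dropped
in general. For arbitrary stationary sources we prove a converse to the
known inequalities: excess entropy bounds the vocabulary from above.
Hilberg's law with exponent $1/2$ limits the expected vocabulary length
to $O(n/\ln^{4/3}n)$, and a nonergodic example shows that the exponent
$4/3$ is sharp. All alphabets are finite, and grammars are measured by
their number of symbols.
\\
\textbf{Keywords:} smallest grammar, vocabulary growth, excess entropy,
Guiraud's law, renewal theory
\end{abstract}

\section{Introduction}

Guiraud's law says that a text of $N$ word tokens contains about
$N^\rho$ word types, for some $\rho<1$ \citep{Guiraud}. It can be
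derived for a monkey typing letters and spaces independently
\citep{Mandelbrot,Miller}, but speech has neither independence nor
spaces. \citet{D06} therefore proposed another model. Its words are the
nonterminals of the shortest grammar that generates the text. Its source
obeys the law of \citet{Hilberg}, by which the mutual information
between adjacent blocks of length $n$ grows like $n^\mu$, with
$\mu\approx1/2$. Conditionally on a conjecture, he argued that the
vocabulary must then reach about $n^\mu/\ln n$ infinitely often.

This leaves two basic questions. How many words does the shortest
grammar actually have? And what does their number reveal about the
memory of the source?

Later work supplied lower bounds. \citet{D11a} made the argument
rigorous for grammars that minimize the length of a certain encoding.
He also noted that irreducible grammars have a power-law vocabulary
whenever the entropy rate is positive \citep{D11b}. For minimal block
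grammars he found numerically that the number of rules does not clearly
separate English from memoryless texts \citep{D22}. More is known about
the total length of grammars and of their encodings
\citep{KY,Charikar,Ganczorz}. The most precise estimate of this kind
known to us concerns the related model of word chains. \citet{KK} proved
that the hardest strings of length $n$ over $q$ letters need
$(n/\log_q n)(1+(2+o(1))\ln\ln n/\ln n)$ concatenations. The vocabulary
that we shall find is smaller than the error term of that formula.

Our main result answers the first question. For a text of $n$ letters
from an irreducible, aperiodic, nonlattice Markov chain with entropy
rate $h>0$, the number $V$ of non-initial rules and the length $N$ of
the initial production almost surely satisfy
\begin{align}\label{Law}
  V\sim\frac{hn}{2\ln^2 n}\sim\frac{N}{2\ln N}.
\end{align}
The formula concerns the exact shortest grammar, whose computation is
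NP-hard in general \citep{Charikar}. We know of no earlier asymptotic
formula for its vocabulary, even for a biased coin.

As for the second question, Hilberg's law need not change (\ref{Law}) at
all. There is nevertheless a link, and it runs in the opposite
direction: for every stationary source, a sufficiently large expected
vocabulary forces a power law for excess entropy.

The article is arranged as follows.
\begin{itemize}
\item Section \ref{SecSources} defines the sources under study.
\item Section \ref{SecGrammars} defines the shortest grammar and gives
  the heuristic reason for (\ref{Law}).
\item Section \ref{SecLaw} states the type-token law, in logarithmic
  mean for short-memory sources and as a limit for nonlattice Markov
  chains.
\item Section \ref{SecHilberg} bounds the vocabulary by excess entropy
  and finds the best exponent under Hilberg's law.
\end{itemize}
The two appendices contain the proofs.

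\section{Excess entropy and short memory}\label{SecSources}

Let $X_1,X_2,\dots$ be a stationary process over a finite alphabet $\A$,
called the text. We write $X_{p:q}=X_p\dots X_q$, and $\PP(w)$ for the
probability that the text begins with $w$. The length of $w$ is $|w|$
and the cardinality of a set $D$ is $\#D$. The \emph{information} of $w$
is
\[
  I(w):=-\ln\PP(w).
\]
Block entropy, entropy rate and finite-order excess entropy are
\[
  H(n):=\EE I(X_{1:n}),\qquad h:=\lim_n H(n)/n,\qquad E(n):=2H(n)-H(2n).
\]

We say that \emph{Hilberg's law} holds with exponent $\mu\in(0,1)$ if
$H(n)-hn$ lies between two positive multiples of $n^\mu$. The telescoping
identity $H(n)-hn=\sum_{i\ge0}2^{-i-1}E(2^in)$
\citep[appendix A]{D06} shows that the bounds $H(n)-hn=O(n^\mu)$ and
$E(n)=O(n^\mu)$ are equivalent.

We say that $\PP$ has \emph{short memory} if $h>0$ and there are finite
numbers $\psi(0)\ge\psi(1)\ge\dots$, tending to $1$, such that
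\begin{align}\label{Psi}
  \sum_{y\in\A^g}\PP(uyv)\le\psi(g)\,\PP(u)\PP(v)
\end{align}
for all strings $u,v$ and all $g\ge0$. This is a form of the
$\psi^*$-mixing condition \citep{Bradley}. It implies ergodicity and
$E(n)\le\ln\psi(0)$. Every stationary finite-state hidden Markov source
with $h>0$ and an irreducible aperiodic hidden chain has short memory,
because the powers of its transition matrix converge.

Consider now a Markov chain of order $r\ge1$. Irreducibility and
aperiodicity refer to its $r$-tuples of positive probability. If
$z\in\A^r$, $\PP(zy)>0$ and $zy$ ends with $z$, we call $I(zy)-I(z)$ a
\emph{loop weight}. The chain is \emph{nonlattice} if the loop weights
are not all integer multiples of one number. For independent letters,
this says the same of the numbers $-\ln\PP(a)$. A coin with
probabilities $1/3$ and $2/3$ is an example.

\section{Words and the shortest grammar}\label{SecGrammars}

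An admissible grammar for a string $v$ is an acyclic context-free grammar
that has one nonempty production for each nonterminal and whose initial
symbol expands into $v$ \citep{KY}. Its length is the total number of
symbols in the productions. Experiments show that nonterminals of short
grammars for English often match words \citep{deMarcken,NM}.

Choose any shortest grammar for $v$. Our results hold for every such
choice. We use four quantities:
\begin{itemize}
\item $L(v)$, the length of the grammar;
\item $N(v)$, the length of the initial production (the word tokens);
\item $V(v)$, the number of non-initial rules (the word types);
\item $L^0(v)=L(v)-N(v)$, the vocabulary length.
\end{itemize}
For $v=X_{1:n}$ we write $L_n$, $N_n$, $V_n$ and $L_n^0$. In a shortest
grammar each non-initial production has at least two symbols and each
non-initial nonterminal is used at least twice. Otherwise we could
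eliminate the rule and shorten the grammar. Hence $L^0(v)\ge2V(v)$, and
each word has two disjoint occurrences in $v$.

Formula (\ref{Law}) is easy to guess. A token drawn from $V$ types
carries about $\ln V$ nats, so about $hn/\ln V$ tokens are needed. A type
costs two symbols. The minimum of $hn/\ln V+2V$ is attained where
$2V\ln^2V=hn$.

Two things are missing from this argument. First, the grammar is fitted
to the text, and a gain of order $n/\ln^2n$ from overfitting would change
the constant. Second, the best information per token equals $\ln V$ only
up to a bounded correction, which we cannot compute. The position of the
minimum depends on the derivative of this correction. We shall prove that
overfitting is negligible under short memory. The correction can
oscillate, but it converges for nonlattice chains.

\section{The shortest grammar and the type-token law}\label{SecLaw}

\begin{theorem}\label{ThShort}
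If $\PP$ has short memory, there are constants $C_1,C_2>0$ such that the
following hold almost surely.
\begin{enumerate}
\item[(a)] $C_1n/\ln^2n\le V_n\le C_2n/\ln^2n$ for all large $n$.
Moreover $L_n^0\sim2V_n$, $N_n\sim hn/\ln n$, and
\[
  L_n=\frac{I(X_{1:n})}{\ln n-2\ln\ln n+O(1)}.
\]
\item[(b)] As $m\to\infty$ and $m'/m\to\infty$,
\[
  \frac1{\ln(m'/m)}\sum_{m\le n<m'}\frac1n\cdot\frac{V_n\ln^2n}{n}
  \longrightarrow\frac h2 .
\]
\end{enumerate}
\end{theorem}

The ratio $m'/m$ may grow arbitrarily slowly. For nonlattice chains no
averaging is needed.

\begin{theorem}\label{ThMarkov}
Let $\PP$ be an irreducible, aperiodic, nonlattice Markov chain of finite
order with $h>0$. There is a constant $c=c(\PP)$ such that almost surely
\[
  V_n\sim\frac{hn}{2\ln^2n}\sim\frac{N_n}{2\ln N_n},\qquad
  L_n=\frac{hn}{\ln n-2\ln\ln n-c+o(1)}.
\]
\end{theorem}

Some assumption such as the nonlattice condition is necessary. A monkey
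with 26 letters and a space bar provides the example.

\begin{theorem}\label{ThLattice}
For independent letters uniformly distributed on $27$ values,
$V_n\ln^2n/n$ almost surely does not converge.
\end{theorem}

The proofs are in appendix \ref{AppProofs}. They rest on two facts about
dictionaries, established in appendix \ref{AppDict}. The first is that
the information per token of a suitably completed dictionary is
determined, up to $\eps$ nats, by what it achieves with a bounded number
of tokens. That number does not depend on the size of the dictionary.
This gives enough concentration to cover all dictionaries that a shortest
grammar could select. The second fact is that, for a nonlattice chain,
the middles of all words can be lengthened so that the dictionary grows
about $e^d$ times and each token gains about $d$ nats.

Several tools are borrowed. Dictionaries defined by a probability
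threshold go back to \citet{Tunstall}, and dictionaries with many parses
were studied by \citet{Savari}. Our reduction to a bounded horizon is in
the spirit of block arguments in first-passage percolation
\citep{Kesten}. The lengthening of words uses Blackwell's renewal
theorem.

\section{Hilberg's law and the vocabulary}\label{SecHilberg}

Theorem 3 of \citet{D06} bounds the excess length $L(v)+L(u)-L(vu)$ by
$L^0(vu)$ plus the length of the longest repeat. For the two halves of a
text as in Theorem \ref{ThMarkov}, the formulas above show that the
excess length divided by $L^0(vu)$ tends to $\ln2$ in probability. So the
vocabulary does measure the excess length. Both have order $n/\ln^2n$,
however, although $E(n)$ is bounded. Long memory need not make any
difference.

\begin{theorem}\label{ThSame}
For each $\mu\in(0,1)$ there is a stationary nonergodic source with $h>0$
that obeys Hilberg's law with exponent $\mu$ and almost surely satisfies
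$V_n\sim N_n/(2\ln N_n)$.
\end{theorem}

What excess entropy controls is how large the vocabulary can be. The next
theorem needs neither ergodicity nor a positive entropy rate.

\begin{theorem}\label{ThUpper}
There is $C$, depending only on $\#\A$, such that for every stationary
source and all $n\ge3$, $m\ge1$,
\begin{align}\label{Upper}
  \EE L_n^0\le C\left[\frac n{\ln n}\left(\frac{H(m)}m-h\right)
  +\frac{n\,(m+\ln\ln n)}{\ln^2n}\right].
\end{align}
In particular, if $E(n)=O(n^\mu)$ with $0<\mu<1$, then
\begin{align}\label{UpperH}
  \EE L_n^0=O\!\left(\frac n{(\ln n)^{\phi(\mu)}}\right),\qquad
  \phi(\mu):=\frac{3-2\mu}{2-\mu}.
\end{align}
\end{theorem}

\begin{theorem}\label{ThSharp}
For each $\mu\in(0,1)$ there are $C>0$ and a stationary nonergodic source
with $h>0$, obeying Hilberg's law with exponent $\mu$, such that for
infinitely many $n$
\[
  \EE L_n^0\ge\frac{Cn}{(\ln n)^{\phi(\mu)}(\ln\ln n)^2}.
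\]
\end{theorem}

The function $\phi$ is decreasing on $(-\infty,2)$ and is its own
inverse. Hence (\ref{UpperH}) can be read backwards. If $1<\alpha<3/2$
and $\EE L_n^0\ge n/(\ln n)^\alpha$ infinitely often, then
\[
  \limsup_{n\to\infty}\frac{\ln E(n)}{\ln n}\ge\phi(\alpha).
\]
For instance, an expected vocabulary length of $n/\ln^{4/3}n$ forces an
upper exponent of at least $1/2$, the value suggested by Hilberg.

\section{Conclusions}

Under short memory, the words of the shortest grammar obey a type-token
law of their own. It is $V\sim N/(2\ln N)$ for nonlattice Markov chains,
and it holds in logarithmic mean in general. Almost all these words have
exactly two constituents. The law is compatible both with independent
letters and with Hilberg's law, so observing it cannot tell them apart. A
vocabulary that is larger by a sufficient power of $\ln n$ does imply
long memory.

These statements are asymptotic, and they concern grammars that minimize
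the number of symbols. They do not cover grammars that minimize an
encoded length. We have not determined the constant $c(\PP)$, nor whether
the oscillation of Theorem \ref{ThLattice} occurs for a fair coin. We
also do not know whether the exponent $\phi(\mu)$ can be attained for all
large $n$ by one source.

\appendix

\section{Some properties of dictionaries}\label{AppDict}

Throughout this appendix $\PP$ has short memory. We discard letters of
probability zero and put $S(p):=I(X_{1:p})$.

\subsection{Strings of small information}

Information does not decrease when a string is extended at either end.
With $\kappa:=\ln\psi(0)$, condition (\ref{Psi}) gives
\begin{align}\label{Super}
  I(uv)\ge I(u)+I(v)-\kappa .
\end{align}
There is $b$ such that $I(v)\ge\kappa+1$ whenever $|v|\ge b$. Otherwise,
by compactness, some infinite sequence would have positive probability.
It would be periodic by stationarity, and ergodicity would give $h=0$.
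Therefore
\begin{align}\label{Grow}
  \text{adding $b$ letters at either end raises $I$ by at least $1$.}
\end{align}
So at most $b$ prefixes, and at most $b$ suffixes, of any string have
information in a given interval $[s,s+1)$. All strings with information
in that interval have total probability at most $b$, so there are at most
$be^{s+1}$ of them.

Put $\lambda:=\ln(2\,\#\A)$ and
\[
  F_s:=\{\alpha v\beta:\ I(v)+\lambda(|\alpha|+|\beta|)\le s\},
\]
where any of the three strings may be empty. These sets have four
properties.
\begin{itemize}
\item[(F1)] $\#F_s\le C_Fe^s$ for a constant $C_F\ge1$, and the members
of $F_s$ have length $O(s+1)$. To see this, sum the preceding count over
$\alpha$ and $\beta$, and use (\ref{Grow}).
\item[(F2)] $F_s$ is closed under substrings. Adding a letter at either
end maps $F_s$ into $F_{s+\lambda}$.
\item[(F3)] For $s\ge\lambda$, every infinite sequence has a prefix in
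$F_s$ with information above $s-\lambda$, namely the shortest prefix with
such information.
\item[(F4)] For large $T$, every member of $F_{1.5T}$ is a concatenation
of two members of $F_{0.8T}$. Indeed, cut $\alpha v\beta$ where the
defining weight of the left part first exceeds $0.75T$, or at the end if
it never does. By (F2) and (\ref{Super}), the parts lie in
$F_{0.75T+\lambda}$ and $F_{0.75T+\kappa}$.
\end{itemize}

Fix $t\ge1$. A \emph{dictionary of level $T$} is a set $D$ of strings,
called words, such that
\[
  F_{T-t}\subseteq D\subseteq F_{1.5T},\qquad \#D\le e^T .
\]
For large $T$ it contains the letters and the empty string, and every
substring of a word lies in $D^2$, the set of concatenations of two
words. Let $N_D(x)$ be the least number of words of $D$ that concatenate
to $x$. We can spell out $F_{0.8T}$ and then define each word by two
symbols. Hence, for any $D\subseteq F_{1.5T}$,
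\begin{align}\label{Build}
  L(x)\le N_D(x)+2\,\#D+O(Te^{0.8T}).
\end{align}

\subsection{A bounded number of tokens}

In the rest of this appendix, constants $C$ and $O(\cdot)$ depend only on
$\PP$ and $t$. The integer $j$ is large, and $T$ is large in terms of
$j$. Let $D$ be a dictionary of level $T$.

Let $\K$ consist of the strings $w_1\dots w_j$ in which $w_1$ is a suffix
of a word, $w_2,\dots,w_{j-1}$ are words, and $w_j$ is a prefix of a
word. The set $\K$ is finite, contains $D^j$, and is closed under
substrings. The \emph{exit string} of $\K$ is the shortest prefix of the
text outside $\K$. Let $Z$ be its information, and put
\[
  Y:=Z/j-T,\qquad \sigma(D):=T+\EE Y .
\]

Write the exit string as $w_1\dots w_j$ followed by one letter. Let $p_i$
be the end of $w_i$. Put $\delta_i:=S(p_i)-iT$ for $i\le j$, and
$\delta_{j+1}:=Z-jT$. Using (F3) $j$ times, and then (\ref{Super}), we get
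\begin{align}\label{Floor}
  \delta_{j+1}\ge\delta_j\ge-C_0j,\qquad C_0:=t+\lambda+\kappa .
\end{align}

\begin{lemma}\label{LemReg}
We have $\EE e^{|Y|}\le C$. Put $W:=2C_0j+3\sqrt j$. With probability at
least $1-Cj^2e^{-\sqrt j}$,
\begin{align}\label{Reg}
  \delta_1\le\sqrt j,\qquad \max_{i\le j}|\delta_i|\le W,\qquad
  Y\le\min\{1,\ \delta_{j-1}/j+Cj^{-1/2}\}.
\end{align}
\end{lemma}

\begin{proof}
Let $s\ge1$. By (\ref{Grow}), the suffixes of one word that have
information above $T+s$ have total probability at most $Ce^{-T-s}$. So
$\delta_1\le s$ except with probability $Ce^{-s}$.

Next fix $1\le i\le j$, $0\le m<j$ and a position $p$. Given $X_{1:p}$,
consider the event that the text continues with a prefix of a string in
$D^m\A$ and that this prefix raises $S$ by more than $a$. Its probability
is at most $\#\A\,e^{mT-a}$, since for each string of $D^m\A$ only the
shortest such prefix matters. Take $a=mT+s+\sqrt{|S(p)-iT|}$. By
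(\ref{Grow}), $\sum_pe^{-\sqrt{|S(p)-iT|}}\le C$ for every text. Summing
over $p$, $i$ and $m$, we see that, except with probability $Cj^2e^{-s}$,
\begin{align}\label{Steps}
  \delta_1\le s,\qquad \delta_{i'}\le\delta_i+\sqrt{|\delta_i|}+s
\end{align}
for all $1\le i<i'\le j$ and for $(i,i')=(j,j+1)$.

The last bound is at most $\delta_i+|\delta_i|/2+3s/2$, which increases
with $\delta_i$. Taking $i=1$ gives $\delta_{i'}\le3s$ for $i'\le j$, and
then $\delta_{j+1}\le6s$. Taking $i'=j$ and using (\ref{Floor}) gives
$\delta_i\ge-2C_0j-3s$.

Thus $Y\ge-C_0$, and for $y\ge1$ the event $Y>y$ has probability at most
$Cj^2e^{-jy/6}\le e^{-2y}$. This proves the moment bound. For $s=\sqrt j$,
two applications of (\ref{Steps}) give
$\delta_{j+1}\le\delta_{j-1}+2\sqrt W+2\sqrt j$, and (\ref{Reg}) follows.
\end{proof}

Strings of $\K$ cannot simply be joined into a parse, since their ends
need not be words. We therefore use a second set, with room for joining.
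Put $g:=\lfloor\sqrt j\rfloor$, $\ell:=b\lceil\sqrt j+1+t\rceil$, and
\[
  \K':=\A^{\le\ell}\,D^{j-1}\,F_{T-t-\lambda(\ell+g+1)} .
\]
By (F2) and (F4), $\K'$ is closed under prefixes. Let $Z'$ be the
information of its exit string, and put
\[
  Y':=\min\{1,\ Z'/j-T\},\qquad \sigma'(D):=T+\EE Y' .
\]
As in (\ref{Floor}), we have $Y'\ge-C_0-1$. Moreover,
\begin{align}\label{Enter}
  \begin{gathered}
  \text{if $X_{1:p}\in wD^{j-2}$ and $I(w)\le T+\sqrt j+1$,}\\
  \text{then $Z'\ge S(p)+T-C\sqrt j$.}
  \end{gathered}
\end{align}
Indeed, by (\ref{Grow}), deleting at most $\ell$ initial letters of $w$
leaves a member of $F_{T-t}$, and (F3) supplies the last factor.

\begin{lemma}\label{LemRate}
Fix $\eps>0$. For each sufficiently large $j$ there are $\eta>0$ and
$T_0$ such that every dictionary $D$ of level $T\ge T_0$ has the
following properties. Both $\sigma(D)$ and $\sigma'(D)$ are $T+O(1)$, and
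$\sigma'(D)\ge\sigma(D)-\eps$. For $n\ge T^3$, with probability at least
$1-e^{-\eta n/T}$,
\begin{align}\label{Rate}
  \frac{S(n)}{\sigma(D)+\eps}\le N_D(X_{1:n})\le
  \frac{S(n)}{\sigma'(D)-\eps}.
\end{align}
\end{lemma}

\begin{proof}
On the event (\ref{Reg}), statement (\ref{Enter}) gives
$Y'\ge Y-Cj^{-1/2}$. Both variables have bounded second moments, so the
claims about $\sigma$ and $\sigma'$ follow.

For either $\K$ or $\K'$, cut the text as $x_1y_1x_2y_2\dots$, where
$x_i$ is the exit string of the remaining text and $|y_i|=g$. Put
$B_M:=x_1y_1\dots x_My_M$. Let $\xi_i$ be the value of $Y$, respectively
$Y'$, computed from $x_i$. Given the text up to the end of $x_{i-1}$, the
law of $x_i$ has a density $f\le\psi(g)$ with respect to the law of
$x_1$. Since $\EE f=1$, we have $\EE(f-1)^2\le\psi(g)-1$. By the
Cauchy--Schwarz inequality, the conditional mean of $\xi_i$ is within
$\eps/8$ of $\EE\xi_1$ for large $j$. The conditional mean of
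$e^{|\xi_i|}$ is bounded. Chernoff's bound for martingale differences now
gives
\begin{align}\label{Chernoff}
  \Big|\sum_{i\le M}\xi_i-M\,\EE\xi_1\Big|\le\eps M/4
\end{align}
except with probability $2e^{-\eta'M}$, where $\eta'>0$ does not depend
on $D$ or $T$.

First use $\K$. The numbers $(\#\A)^{-gM}\prod_i\PP(x_i)$ sum to one over
all values of $B_M$. By Markov's inequality,
$I(B_M)\le\sum_iI(x_i)+M(g\ln\#\A+1)$ except with probability $e^{-M}$.
Since $\K$ contains every substring of a member of $D^j$, induction on
$M$ shows that $B_M$ is at least as long as any prefix of the text that
lies in $D^{jM}$. Together with (\ref{Chernoff}), this gives for large $j$:
\begin{align}\label{Cannot}
  \text{every prefix in $D^{jM}$ has information at most
  $jM(\sigma(D)+\eps/2)$.}
\end{align}

Now use $\K'$. Take the last factor of $x_i$ in the definition of $\K'$.
Extend it by the exit letter, by $y_i$, and by the initial factor of
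$x_{i+1}$, which has at most $\ell$ letters. By (F2), the result is a
word. With (\ref{Super}) and (\ref{Chernoff}), we obtain
\begin{align}\label{Can}
  B_M\in D^{jM+\ell},\qquad I(B_M)\ge jM(\sigma'(D)-\eps/2).
\end{align}

Let $M_0:=\lfloor n/(4bjT)\rfloor$. Statements (\ref{Cannot}) and
(\ref{Can}) hold for all $M\ge M_0$ with the required probability. Note
that $S(n)\ge\lfloor n/b\rfloor>2jTM_0$. So (\ref{Cannot}) for $M_0$
implies $N_D(X_{1:n})>jM_0$. Applied with
$M=\lceil N_D(X_{1:n})/j\rceil$, it gives
\[
  N_D(X_{1:n})\ge S(n)/(\sigma(D)+\eps/2)-j .
\]
In (\ref{Can}), take the least $M$ with $jM(\sigma'(D)-\eps/2)>S(n)$.
Then $M\ge M_0$ and $X_{1:n}$ is a prefix of $B_M$. Truncation costs at
most one more word, so
\[
  N_D(X_{1:n})\le S(n)/(\sigma'(D)-\eps/2)+j+\ell+1 .
\]
For $n\ge T^3$ and large $T$, these two bounds imply (\ref{Rate}).
\end{proof}

\subsection{Lengthening the words}

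We use two facts on renewal processes whose steps are nonnegative and
nonarithmetic with finite mean $m$, possibly after a finite delay
\citep[chapter XI]{Feller}. The expected number of renewals in
$[s,s+a)$ tends to $a/m$ as $s\to\infty$ (Blackwell's theorem). The
distances from $s$ to the two neighboring renewals converge in
distribution.

\begin{lemma}\label{LemLift}
Let $\PP$ be as in Theorem \ref{ThMarkov}, let $C_Fe^{-t}\le1/4$, and fix
$\eps\in(0,1)$. Let $j$, and then $T$, be sufficiently large. For every
dictionary $D$ of level $T$ with $\#D\le e^T/4$ and every sufficiently
large real $d$, there is a dictionary $\hat D$ of level $T+d$ with
\[
  \#\hat D\le e^{d+\eps}\,\#D+C_Fe^{T+d-t},\qquad
  \sigma'(\hat D)\ge\sigma(D)+d-\eps .
\]
\end{lemma}

\begin{proof}
Put $\gamma:=j^{-2}\le\eps$ and $\hat T:=T+d$. Let $\Lambda$ bound the
increments $S(p+1)-S(p)$. By (\ref{Grow}), we can choose a string $z$
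with $\PP(z)>0$, at least as long as the order of the chain, such that
\begin{align}\label{Marker}
  2jW_1\PP(z)/h<\gamma,\qquad W_1:=W+2+\Lambda|z| .
\end{align}

\emph{Cores.} The ends of the occurrences of $z$ cut the text into an
initial piece $e_0$ and independent, identically distributed
\emph{excursions}. Call a finite concatenation $y$ of excursions a
\emph{core}. Put $Q(y):=\PP(zy)/\PP(z)$ and $J(y):=-\ln Q(y)$. The values
of $S$ at the cuts form a renewal process. Its mean step is $h/\PP(z)$ by
the ergodic theorem. It is nonarithmetic: by irreducibility any loop can
be inserted into a suitable core, so every loop weight is a difference of
two values of $J$.

Cover $[T/2,T]$ by disjoint half-open intervals $\Delta$ of length
$\gamma$. By Blackwell's theorem, for large $T$ and all $d\ge0$, the cores
with $J\in\Delta+d$ have at least $1-\gamma/2$ times the total $Q$-weight
of the cores with $J\in\Delta$. The latter cores are finite in number. For
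large $d$, each of the former weighs at most $\gamma/2$ times any of the
latter. A greedy allocation thus assigns to each core $y$ with
$J(y)\in[T/2,T]$ a set $\mathcal C(y)$ of cores, so that these sets are
disjoint and
\begin{align}\label{Alloc}
  (1-\gamma)Q(y)\le\sum_{\hat y\in\mathcal C(y)}Q(\hat y)\le Q(y),\qquad
  |J(\hat y)-J(y)-d|\le\gamma .
\end{align}
It follows that $\#\mathcal C(y)\le e^{d+\gamma}$.

\emph{The new dictionary.} Write each word of positive probability that
contains $z$ as $\alpha y\beta$, where $\alpha$ ends with the first
occurrence of $z$ and $\alpha y$ with the last. If $J(y)\in[T/2,T]$, put
into $\hat D$ all strings $\alpha\hat y\beta$ with
$\hat y\in\mathcal C(y)$. Add $F_{\hat T-t}$. The bound on $\#\hat D$
follows, and it is at most $e^{\hat T}$. The lengths of $\alpha$ and
$\beta$ do not depend on $d$, and $I(\hat y)\le J(\hat y)+\kappa$. Hence
$\hat D\subseteq F_{1.5\hat T}$ for large $d$.

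\emph{Frames.} For $1\le i<j$, let $e_i$ be the piece of the text during
which $S$ first exceeds $iT$. The text up to the end of $e_{j-1}$ is its
\emph{frame of level $T$}. Call a frame $x$ \emph{good} if:
\begin{enumerate}
\item $I(e_0)\le T/5$, and for $1\le i<j$ the values of $S$ at both ends
of $e_i$ are at distance between $W_1$ and $T/5$ from $iT$;
\item some prefix of $x$ factors as $w_1\dots w_{j-1}$ with
$w_2,\dots,w_{j-1}\in D$, $\delta_1\le\sqrt j$ and all $|\delta_i|\le W$.
\end{enumerate}
For a good frame, fix such a factorization with the largest
$\delta_{j-1}$, and put $\zeta(x):=\min\{1,\delta_{j-1}/j\}$. Then
$|\zeta|\le C$. By the renewal facts and (\ref{Marker}), condition 1 fails
with probability at most $2\gamma$ for large $T$. Lemma \ref{LemReg}
shows that good frames have total probability $1-o(1)$ and that
\begin{align}\label{FrameUp}
  \EE Y\le\sum_{x\text{ good}}\PP(x)\zeta(x)+o(1).
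\end{align}
Here and below $o(1)$ vanishes as $j\to\infty$, uniformly in $D$.

A good frame has the form $x=e_0y_1e_1\dots y_{j-1}e_{j-1}$ with
$J(y_i)\in[T/2,T]$. A \emph{lift} of $x$ replaces each $y_i$ by a member
of $\mathcal C(y_i)$. This shifts the values of $S$ within $e_i$ by $id$,
with an error of at most $j\gamma\le1$. So a lift is a frame of level
$\hat T$ with the same pieces $e_i$, and it determines $x$ and the chosen
cores. Consequently all lifts of all good frames describe disjoint
events. By (\ref{Alloc}), the lifts of $x$ have total probability between
$(1-1/j)\PP(x)$ and $\PP(x)$.

By the choice of $W_1$, the end of $w_i$ lies inside $e_i$, at least $|z|$
letters before the end of $e_i$. For $2\le i<j$, the first and last
occurrences of $z$ in $w_i$ therefore delimit exactly the core $y_i$.
Thus the lift of $w_i$ belongs to $\hat D$. The lift of $w_1$ has
information at most $\hat T+\sqrt j+1$. Let $\hat Y'$ be the variable $Y'$
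for $\hat D$. By (\ref{Enter}), $\hat Y'\ge\zeta(x)-Cj^{-1/2}$ on every
lift of $x$. Elsewhere $\hat Y'\ge-C$. Hence
\[
  \EE\hat Y'\ge\sum_{x\text{ good}}\PP(x)\zeta(x)-o(1),
\]
and (\ref{FrameUp}) completes the proof.
\end{proof}

\section{Proofs}\label{AppProofs}

We write $k:=\ln n$ and $U=U_n:=n/k^2$.

\begin{proof}[Proof of Theorem \ref{ThShort}]
By the Shannon--McMillan--Breiman theorem, $S(n)\sim hn$ almost surely.

\emph{Step 1: an upper bound.} By (F3) and (\ref{Super}), the string
$X_{1:n}$ is a concatenation of at most $S(n)/(\ln U-\lambda-\kappa)+1$
members of $F_{\ln U}$. So (\ref{Build}) gives, for large $n$,
\begin{align}\label{Lup}
  L_n\le S(n)/\ln U+CU .
\end{align}

\emph{Step 2: words of large information are negligible.} Put
$a_n:=k+\sqrt k$. For $2^i\le n<2^{i+1}$, consider the shortest string
with information above $a_{2^i}$ that starts at a given position. Call
the position \emph{matched} if this occurrence and another one, disjoint
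from it, both lie in the first $2^{i+1}$ letters. Such shortest strings
$w$ form a prefix-free set. By (\ref{Psi}), two given positions match
with probability at most $\psi(0)\sum_w\PP(w)^2\le\psi(0)\exp(-a_{2^i})$.
Markov's inequality and the Borel--Cantelli lemma, applied over $i$, show
that almost surely there are $O(n/k^4)$ matched positions.

Take a nonterminal token of the initial production whose expansion has
information above $a_n$. The expansion has another, disjoint occurrence.
So its first position is matched, and by (\ref{Grow}) so are all but
$O(k)$ of its positions. Such tokens thus have total length $O(n/k^3)$,
and we may spell them out. Let $D_n^0$ consist of the letters and of the
expansions of non-initial nonterminals with information at most $a_n$.
Then
\begin{align}\label{Trim}
  \#D_n^0\le V_n+\#\A,\qquad
  N_{D_n^0}(X_{1:n})\le N_n+o(U)\le L_n-2V_n+o(U).
\end{align}

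\emph{Step 3: the order of $V_n$.} At most $B:=C_Fe^{a_n}$ strings have
information at most $a_n$. For $v,N\le2n$ and large $n$, at most
$\Gamma:=(eB/v)^vv^N$ texts are concatenations of $N$ words from some set
of at most $v$ such strings. The probability that $X_{1:n}$ is one of
these texts while $S(n)>\ln\Gamma+4k$ is at most $n^{-4}$. We sum over $v$
and $N$ and apply the Borel--Cantelli lemma. For
$v:=V_n+\lceil U/k\rceil$ we get, almost surely,
\begin{align}\label{Count}
  S(n)\le N_{D_n^0}(X_{1:n})\ln v+O(v\sqrt k).
\end{align}
Insert (\ref{Trim}) and (\ref{Lup}), and divide by $U\ln v\sim n/k$. For
$x:=v/U$ the result is
\[
  (2-o(1))\,x\le C+(h+o(1))\ln x .
\]
This confines $x$ to a fixed compact subinterval of $(0,\infty)$, which
gives $C_1$ and $C_2$. Now (\ref{Lup})--(\ref{Count}) show that
\[
  c_n:=k^2\left(\frac{L_n}{S(n)}-\frac1{\ln U_n}\right)
  \quad\text{and}\quad \theta_n:=\frac{2V_n}{hU_n}
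\]
are bounded. This proves the formula for $L_n$.

\emph{Step 4: using the same words for another length.} Fix
$\eps\in(0,1/2)$. Put $T:=\ln(4(C_2+1)U_n)$, and choose $t$, independent
of $n$, with $C_Fe^{T-t}\le\eps U_n$. For large $n$, the set
$D_n:=D_n^0\cup F_{T-t}$ is a dictionary of level $T$ with
$\#D_n\le e^T/4$. It belongs to a deterministic family of
\[
  (eB/U)^{O(U)}=\exp O(U\sqrt k)
\]
dictionaries. For each of them and each length $n'\in[n/3,3n]$, estimate
(\ref{Rate}) fails with probability at most $\exp(-\eta''Uk)$, for some
$\eta''>0$. So almost surely, for large $n$, it holds for $D_n$ at all
these lengths. At length $n$, by (\ref{Trim}), it gives
\begin{align}\label{Trained}
  \frac1{\sigma(D_n)+\eps}\le\frac{N_n}{S(n)}+o(k^{-2}).
\end{align}
At length $n'$, by (\ref{Build}), it gives
\[
  L_{n'}\le\frac{S(n')}{\sigma(D_n)-2\eps}+2V_n+2\eps U+o(U).
\]
Combine these bounds, using $\sigma(D_n)\sim k$, and let $\eps$ tend to
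zero along a sequence. Uniformly in $n'\in[n/3,3n]$, we obtain
\[
  \frac{L_{n'}}{S(n')}\le\frac{N_n}{S(n)}+\frac{2V_n}{S(n')}+o(k^{-2}).
\]
For $n'=n$ this says that $L_n^0\le2V_n+o(U)$, which completes (a). For
general $n'$, with $\tau:=\ln(n'/n)$, it yields
\begin{align}\label{Exchange}
  c_{n'}-c_n\le\tau-\theta_n(1-e^{-\tau})+o(1).
\end{align}

\emph{Step 5: averaging.} Write $c(s)$ and $\theta(s)$ for the values at
$n=\lfloor e^s\rfloor$. Fix $\tau\in(0,1]$. Using (\ref{Exchange}) in both
directions, we get, as $s\to\infty$,
\begin{align}\label{Sandwich}
  \frac{\tau+c(s-\tau)-c(s)}{e^\tau-1}-o(1)\le\theta(s)\le
  \frac{\tau+c(s)-c(s+\tau)}{1-e^{-\tau}}+o(1).
\end{align}
Average over $s\in[\ln m,\ln m']$. The terms with $c$ telescope, and $c$
is bounded. So all limit points of the average of $\theta$ lie between
$\tau/(e^\tau-1)$ and $\tau/(1-e^{-\tau})$. Letting $\tau\to0$ proves (b).
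\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMarkov}]
We show that $c_n$ converges to a constant. Keep the notation of Step 4,
with $j$ large enough for Lemmas \ref{LemRate} and \ref{LemLift}. For a
large $n$ and a possible value $D$ of $D_n$, Lemma \ref{LemLift} with
$d=\ln(U_{n'}/U_n)$ supplies a dictionary $\hat D$ for every large $n'$.
By the Borel--Cantelli lemma, almost surely (\ref{Rate}) holds for $\hat D$
at length $n'$ for all large $n'$. There are countably many pairs $(n,D)$,
so this holds for all of them at once, and for a sequence of $\eps$
tending to zero.

Take two texts $\omega,\omega'$ that have all the almost sure properties
listed so far. Let $n$ be large, put $D=D_n(\omega)$, and write
$\sigma(D)=\ln U_n-a$. For fixed $\eps$ the number $a$ is bounded. By
(\ref{Trained}) and $L_n\ge N_n+2V_n$,
\[
  c_n(\omega)\ge a+\theta_n(\omega)-2\eps .
\]
On the other hand, $\sigma'(\hat D)\ge\ln U_{n'}-a-\eps$ and
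$2\,\#\hat D/(hU_{n'})\le\theta_n(\omega)+O(\eps)$, where the constant
depends only on $\PP$. So (\ref{Build}) and (\ref{Rate}) give
\[
  \limsup_{n'\to\infty}c_{n'}(\omega')\le a+\theta_n(\omega)+O(\eps)
  \le c_n(\omega)+O(\eps).
\]
Hence $\limsup c_n(\omega')\le\liminf c_n(\omega)$ for all such
$\omega,\omega'$. Thus $c_n$ tends almost surely to a constant $c$.

Now (\ref{Sandwich}) with $\tau\to0$ gives $\theta_n\to1$. Together with
$N_n\sim hn/\ln n$, this is the claim about $V_n$. The formula for $L_n$
follows from $c_n\to c$, since $S(n)=hn+o(n/\ln n)$ almost surely by the
law of the iterated logarithm for finite Markov chains.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThLattice}]
Here $S(n)=hn$ with $h=\ln27$. Suppose that $\theta_n$ converges. By
Theorem \ref{ThShort}(b), the limit is $1$. Applying (\ref{Exchange})
repeatedly with small steps $\tau$ gives $c_{9n}\le c_n+o(1)$. Since
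$c_n=\ln U_n-hn/N_n+\theta_n+o(1)$, we get
\[
  9n/N_{9n}\ge n/N_n+2/3-o(1).
\]
For an integer $r\to\infty$ choose $n$ with $hU_n/2\sim27^r$. Taking all
strings of length $r$ as words, each defined by its two halves, shows
that $L_n\le n/r+2\cdot27^r+o(U)$. But $L_n=N_n+2\cdot27^r+o(U)$, so
$n/N_n\ge r-o(1)$.

Put $n':=9n$ and $N:=\lfloor n'/(r+0.66)\rfloor$. Let $D$ be $D^0_{n'}$
with the empty string added. By (\ref{Trim}), for all large $r$ we have
$X_{1:n'}\in D^N$ and $\#D\le9.2\cdot27^r$. For any fixed set $D$ of that
size,
\[
  \sum_{w\in D}3^{-|w|}\le\sum_{i=0}^r9^i+3^{-r-1}\,\#D\le4.2\cdot9^r .
\]
So $D^N$ contains at most $3^{n'}(4.2\cdot9^r)^N$ strings of length $n'$.
Their total probability is at most $(4.2/9^{0.66})^N\le0.99^N$. As in
Step 4, there are only $\exp O(U\sqrt k)=e^{o(N)}$ candidates for $D$. By
the Borel--Cantelli lemma, convergence has probability zero.
\end{proof}

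\begin{proof}[Proof of Theorem \ref{ThSame}]
Choose $i\ge0$ with probability $\pi_i$ proportional to $2^{-(1-\mu)i}$,
and repeat a uniformly random string of $2^i$ bits forever. This process
is stationary. The entropy of $m\ge1$ of its bits is
$\ln2\sum_i\pi_i\min\{m,2^i\}$ plus a bounded nonnegative term, which has
order $m^\mu$.

After each bit insert the letter $2$ independently with probability $1/3$,
and start the pattern of insertions in its stationary state. Call the
resulting source $\PP_0$. The pattern is a two-state Markov chain with
some entropy rate $h>0$, and it is independent of the bits. Any $n$
letters contain between $(n-1)/2$ and $n$ bits. So $H(n)-hn$ has order
$n^\mu$.

Given the periodic sequence up to a shift, the source is an irreducible
aperiodic Markov chain of finite order. Its loop weights include
$p\ln(3/2)$ and $(p-1)\ln(3/2)+\ln3$, where $p$ is a large multiple of the
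period. Their ratio is irrational. Thus Theorem \ref{ThMarkov} applies to
each of the countably many components of $\PP_0$.
\end{proof}

The last two proofs use the \emph{pruned tree} of a grammar
\citep{Rytter,Charikar}. It is the derivation tree in which only the
leftmost occurrence of each nonterminal is expanded. For a shortest
grammar it has $L(v)-V(v)$ leaves, and they partition $v$. Each leaf is a
letter or a copy of a substring lying entirely to its left. Every
non-initial nonterminal labels at least one leaf.

\begin{proof}[Proof of Theorem \ref{ThUpper}]
Constants now depend only on $\#\A$, which we may assume is at least $2$.
Let $\Delta$ be the bracket in (\ref{Upper}). Cutting a string into blocks
of length $\lceil k/(2\ln\#\A)\rceil$ shows that always $L_n=O(n/k)$. So
we may assume that $n$ is large and $m\ln\#\A\le k/4$.

Divide $X_{1:n}$ into blocks of length $m$ and a shorter remainder. Give a
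block $y$ the cost
\[
  -\ln\big[(1-1/k)\PP(y)+(\#\A)^{-m}/k\big].
\]
The cost is at most $K:=m\ln\#\A+\ln k$, and its mean is at most
$H(m)+2/k$. Put $T:=k-4\ln k$. Take as auxiliary words all strings of at
most $m$ letters, and all sequences of at most $k^2$ blocks with total
cost at most $T$. There are at most $k^2e^T=U$ such nonempty sequences.
Each extends a shorter one by a block, so the auxiliary words can be
defined with $O(U)$ symbols in total.

Consider a substring of the text with $s$ letters, whose complete blocks
cost $\Gamma$. Greedy parsing writes it with at most
\begin{align}\label{Greedy}
  \Gamma/(T-K)+2s/k^2+3
\end{align}
auxiliary words. For the whole text this gives
$\EE L_n\le hn/k+O(\Delta)$.

Let $R=L_n-V_n$. The text is determined by $R$, the boundaries of the
leaves, and a letter or a source position for each leaf. This description
takes
\[
  \ln n+R\ln(en/R)+R\ln(n+\#\A)=kR+O(n\ln k/k)
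\]
nats. Its mean is at least $H(n)\ge hn$. Hence
$\EE R\ge hn/k-O(\Delta)$, and so $\EE V_n=O(\Delta)$.

Next mark one leaf for each non-initial nonterminal. Let $\Gamma$ be the
total cost of the blocks that lie inside marked leaves. We describe the
text in a second way. We give $V_n$, then the start, length and source of
each marked leaf, then all other blocks at their costs, and finally the
remainder. The text can be recovered from left to right, and the lengths
satisfy Kraft's inequality. Therefore
\[
  hn\le3k\,\EE V_n+\frac nm\Big(H(m)+\frac2k\Big)-\EE\Gamma+O(k),
\]
which gives $\EE\Gamma=O(k\Delta)$.

Finally, keep the initial production and add the auxiliary words. Replace
each old non-initial production by the greedy parse of its marked leaf.
This is a grammar for $X_{1:n}$. By minimality, (\ref{Greedy}) and
$T-K\ge k/2$,
\[
  L_n^0\le2\Gamma/k+3V_n+O(U).
\]
Taking expectations proves (\ref{Upper}). For (\ref{UpperH}), take
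$m=\lceil k^{1/(2-\mu)}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThSharp}]
For an integer $K\ge4$, put $s:=\lfloor K^{1/(2-\mu)}\rfloor$ and
$M:=K+s$. Let $\PP_K$ be the binary source $\dots u_iu_iv_i\dots$ with a
uniformly random phase. Here all $u_i$ and $v_i$ are independent and
uniform, $|u_i|=s$ and $|v_i|=K-s$.

\emph{Entropy.} In bits, the entropy rate is $1-s/M$. Given the phase,
$m$ letters have entropy $m-\max\{0,m-s\}\,s/M$ on average. Hence, in bits,
\[
  H(m)-hm\le\min\{ms/M,\ \log_2M+s^2/M\}.
\]
We have $s/M\le s^{\mu-1}$ and $\log_2M=O(s^\mu)$. Using the first bound
for $m\le s$ and the second for $m>s$, we get $H(m)-hm=O(m^\mu)$ uniformly
in $K$.

\emph{A sudden drop of the grammar length.} Let $K$ be large, and put
$a:=\lceil\log_2K\rceil$, $n_1:=2^{M-a}$ and $n_2:=2^{M+4a}$. Fix the
phase. The first $n_1$ letters contain at least $n_1/M-2$ disjoint
segments $u_iv_iu_{i+1}$, each consisting of $M$ independent bits. Such a
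segment is independent of the earlier text except for its last $s$
letters, and $v_iu_{i+1}$ is independent of all of it. So the segment
occurs in the earlier text with probability at most
$n_12^{-M}+s2^{-K}\le2/K$. If it does not, a boundary between two leaves
lies in its interior. Therefore
\[
  \EE L_{n_1}/n_1\ge1/M-O(K^{-2}).
\]
On the other hand, every window of $M+s$ letters contains $s$ bits
together with their copies. So there are at most $M2^M$ possible windows.
Spelling them all out gives
\[
  L_{n_2}/n_2\le1/(M+s)+O(K^{-2}).
\]
There are $5a$ doublings from $n_1$ to $n_2$. For one of them, with a
constant $C>0$,
\begin{align}\label{Drop}
  2\,\EE L_n-\EE L_{2n}\ge\frac{Cns}{K^2\ln K},\qquad \ln n\sim K\ln2 .
\end{align}

We now split a grammar, much as in \citet[Theorem 3]{D06}. In the initial
production for a string $vu$, repeatedly expand the symbol that straddles
the border between $v$ and $u$. No rule is expanded twice. Giving each
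part a copy of the vocabulary, we get $L(v)+L(u)\le L(vu)+2L^0(vu)$. By
stationarity, the left side of (\ref{Drop}) is at most $2\,\EE L^0_{2n}$.

\emph{The mixture.} Give weight $1/2$ to the source $\PP_0$ from the proof
of Theorem \ref{ThSame}. For $i\ge1$, give weight $2^{-i-1}$ to $\PP_K$
with $K=2^{2^i}$. The entropy rate of the mixture is positive. Its
function $H(m)-hm$ is the average of those of the components plus a
bounded nonnegative term, so Hilberg's law holds with exponent $\mu$. The
weight of $\PP_K$ has order $1/\ln K$. Hence, at the lengths found in
(\ref{Drop}), the mixture has $\EE L^0_{2n}\ge C'ns/(K^2\ln^2K)$ with
$C'>0$. Since $s/K^2\sim K^{-\phi(\mu)}$, the theorem follows.
\end{proof}

\end{document}
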